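# Consistent Standing is selected against unconditional strategies in indirect reciprocity under noisy and private assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect reciprocity sustains cooperation through reputations, which people assign privately and with errors. Several of the "leading eight" social norms then resist rare unconditional cooperators (ALLC) and defectors (ALLD), but knowledge of which of them evolves in the long run has rested on simulations. We study imitation dynamics in which one norm competes with ALLC and ALLD, taking first the limit of rare mutations and then that of a large well-mixed population. For every benefit-to-cost ratio $b/c>1$ and all sufficiently small error rates, Consistent Standing (L2) occupies the population almost all the time, and its cooperation level tends to one as errors vanish. We prove this for the exact process of opinions under full observation, and for its mean-field description under nearly full observation. The mean-field description with full observation also gives two converses. First, with no action errors and rare assessment errors, cooperation collapses under each of the other seven leading norms, at every $b/c>1$. Second, among the 256 third-order norms used by discriminators, only that of L2 approaches full cooperation for every $b/c>1$, every way of letting the errors vanish, and every choice of reputation equilibria. The key is an exact mean-field law: under full observation, the disagreement between L2 observers depends only on the assessment error rate, whatever the donors do.

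## I. Introduction

People help strangers partly because third parties reward those with a good reputation [1]. The rule by which an observer judges an action is called a social norm. When reputations are public, eight norms, the leading eight, maintain stable cooperation in the presence of errors [2].

When everyone keeps private opinions, errors create disagreements, and these can spread. Stern Judging (L6) produces random opinions [3], whereas Simple Standing (L3) can be evolutionarily stable [5]. More generally, stability depends on how strongly opinions are correlated [7]. Fujimoto and Ohtsuki [6] derived a mean-field equation for reputations under third-order norms and divided the leading eight into three types. Type-1 norms (L1, L3, L4, L7) are highly cooperative, but with rare assessment errors and no action errors they resist ALLC only for $b/c<2$. Type-2 norms (L2, L5) resist ALLC better, but their computed cooperation level was about $0.8$, and their equilibrium was not obtained analytically. Type-3 norms (L6, L8) cooperate little. In a related model with continuous opinions, full cooperation under L2 is unstable [8,9].

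Resistance to rare mutants does not determine what evolves. In a finite population, ALLC can replace a norm by chance, ALLD then replaces ALLC, and the norm must establish itself again. Hilbe et al. [4] simulated this competition. Most of the leading eight failed to evolve. L2 did best, but did not reach full cooperation at the noise levels examined. Deciding the outcome analytically requires payoffs at all frequencies of the competitors, and in some cases their exact leading order in the error rate.

This study carries out that analysis for rare mutations and large populations. We prove that L2 is selected against ALLC and ALLD at every $b/c>1$ once errors are small, and that its cooperation level tends to one (Theorem 1). Under full observation this needs no mean-field approximation (Theorem 2). In the mean-field model with full observation, we then show that the other seven leading norms fail at every $b/c>1$ if assessment errors are rare and action errors absent (Theorem 3). In the same model, no other third-order norm used by discriminators succeeds under all the conditions in which L2 does (Theorem 4).

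## II. A model

We use the game of Ref. [6]. In each round, a donor and a different recipient are drawn uniformly from $N$ individuals. The donor either cooperates (C), paying $c>0$ to give $b>c$, or defects (D). The intended action is reversed with probability $e_1\in[0,1/2)$.

Each user of a norm regards every individual, including itself, as good (G) or bad (B). On seeing action $A$, an observer assigns the donor the reputation $\mathit{Norm}(A,X,Y)$, where $X$ and $Y$ are its own opinions of the recipient and the donor. There are 256 such third-order norms. Each assignment is independently reversed with probability $e_2\in(0,1/2)$. The donor always observes its own action, and the others observe it independently with probability $\theta>0$. Reference [6] has $\theta=1$. We write

$$e=e_1+e_2-2e_1e_2,\qquad \varepsilon=\frac{e}{1-2e},\qquad \sigma=\sqrt{e_2(1-e_2)}.$$

Thus $e\ge\max(e_1,e_2)$ is the probability that exactly one of the two errors occurs.

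The leading eight share $\mathit{Norm}(\mathrm C,\mathrm G,*)=\mathrm G$, $\mathit{Norm}(\mathrm D,\mathrm G,*)=\mathrm B$ and $\mathit{Norm}(\mathrm{D,B,G})=\mathrm G$. They differ in three pivots:

| | L1 | L2 | L3 | L4 | L5 | L6 | L7 | L8 |
|---|---|---|---|---|---|---|---|---|
| $\mathit{Norm}(\mathrm{C,B,G})$ | G | B | G | G | B | B | G | B |
| $\mathit{Norm}(\mathrm{C,B,B})$ | G | G | G | B | G | B | B | B |
| $\mathit{Norm}(\mathrm{D,B,B})$ | B | B | G | G | G | G | B | B |

A *discriminator* intends to cooperate exactly when it regards the recipient as good. L3–L8 are discriminators. L1 and L2 also help a bad recipient when their self-reputation is bad. We denote the discriminators with the norms of L1 and L2 by L1° and L2°. Below, $S$ is L1, L2, or one of the 256 discriminators.

Strategy $S$ competes with ALLC and ALLD, indicated by subscripts $C$ and $D$. A random individual copies another with probability $1/(1+\exp[-w(u'-u)])$, where $u$ and $u'$ are their respective payoffs and $w>0$ is fixed. Mutations lead to either other strategy with equal probability.

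Let $\rho_{ij}$ be the probability that one $j$ mutant takes over an $i$ population. As the mutation rate tends to zero, the stationary distribution concentrates on the three homogeneous populations. Their weights $(\pi_S,\pi_C,\pi_D)$ are stationary for the chain with rates $\rho_{ij}$ [11]. If $h_S$ is the cooperation level of a homogeneous $S$ population, the long-run cooperation level is

$$\Gamma_N=\pi_Sh_S+\pi_C(1-e_1)+\pi_De_1 .$$

Constants in $O(\cdot)$ depend only on $b$ and $c$.

## III. Analysis of reputation structure

### A. Mathematical framework

Suppose that a fraction $x$ uses $S$ and that the rest use one unconditional strategy. The *goodness* $p$ of an individual is the fraction of $S$ users who regard it as good.

In the mean-field description, a recipient with goodness $p'$ is drawn from the whole population, independently of the donor, whose goodness is $p''$. An $S$ donor regards the recipient as good with probability $p'$, acts, and updates its self-reputation. After action $A$, the donor's goodness becomes

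$$(1-\theta)p''+\theta f^A,\qquad f^A=e_2+(1-2e_2)v^A. \tag{1}$$

Here $v^A$ is the probability that $\mathit{Norm}(A,X,Y)=\mathrm G$ when $X$ and $Y$ are independently good with probabilities $p'$ and $p''$.

An *equilibrium* is a pair of distributions, one per strategy, that is invariant under this update. For $x=\theta=1$ this is the equilibrium of Ref. [6] at $N=\infty$. Equilibria exist by the Schauder–Tychonoff theorem. We do not assume uniqueness: payoffs may be computed from any equilibrium at each composition.

Let $m_t$ be the mean goodness of strategy $t$, and let $q_t=1-m_t$ and $d_t=\mathrm E_t[p(1-p)]$. Symbols without subscripts denote population averages. Two observers regard a random individual as (G,G), (G,B), (B,G) and (B,B) with probabilities

$$m-d,\quad d,\quad d,\quad q-d. \tag{2}$$

Jensen's inequality gives $d\le mq$, so $m-d\ge m^2$ and $q-d\ge q^2$.

Suppose first that $e_1=0$. For a donor of strategy $t$, let $g_t$ be the probability of a good intended assessment given $Y=\mathrm B$, and $\ell_t$ that of a bad one given $Y=\mathrm G$. Taking means in Eq. (1) gives $m_t=e+(1-2e)[q_tg_t+m_t(1-\ell_t)]$, or

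$$m_t(\ell_t+\varepsilon)=q_t(g_t+\varepsilon). \tag{3}$$

L1 and L2 always intend an action that they approve of. Their self-reputation is therefore bad with probability $e$ (for L1, provided $e_1=0$), and it is independent of goodness when $e_1=0$. Put $\lambda=1$ for discriminators, and let $\lambda$ be the probability of a good self-reputation for L1 and L2.

An $S$ donor intends to refuse strategy $t$ with probability $\lambda q_t$. Hence $h_S=1-e_1-(1-2e_1)\lambda q$ at $x=1$. Since $x(q_t-q_S)=q_t-q$, the payoff differences $\Delta_t(x)=u_S-u_t$ are

$$\Delta_C=(1-2e_1)\lambda\,[\,bq_C-(b-c)q\,], \tag{4a}$$

$$\Delta_D=(1-2e_1)\{\lambda[(b-c)m-bm_D]-c(1-\lambda)\}. \tag{4b}$$

### B. Exact law of disagreement under Consistent Standing

The norm of L2 has a special structure. If $(X,Y)=(\mathrm B,\mathrm G)$, it approves of D and condemns C. Otherwise it approves of C and condemns D. Whether two observers agree about a donor therefore does not depend on what the donor did. This closes the equation for $d$. (A closed moment system for Stern Judging was found in Ref. [3].)

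**Proposition 1.** *For L2 and L2°, every equilibrium at every composition satisfies*

$$(1-4\sigma^2)d^2+4\sigma^2d=\sigma^2+R,\qquad 0\le R\le 2(1-\theta)q. \tag{5}$$

*In particular, $d\ge d_0:=\sigma/(1+2\sigma)$, with equality when $\theta=1$.*

*Proof.* Draw the donor from the whole population and put $U=(1-p')p''$. Then $v^{\mathrm D}=U$ and $v^{\mathrm C}=1-U$. For either action,

$$f^A(1-f^A)=\sigma^2+(1-4\sigma^2)U(1-U).$$

By independence,

$$\mathrm E[U(1-U)]=qm-(q-d)(m-d)=d-d^2 .$$

Invariance of $\mathrm E[p(1-p)]$ under Eq. (1) gives $d=\mathrm E[f^A(1-f^A)]+R$, where $R=(1-\theta)\mathrm E(p''-f^A)^2$. Finally, $(p''-f^A)^2\le(1-p'')+(1-f^A)$, and the right side has mean $2q$. ∎

Under this norm, an action error and an assessment error each reverse the assigned reputation. Equation (3) thus remains valid for $e_1>0$ if $g_t$ and $\ell_t$ are computed from intended actions. The pair $(g_t,\ell_t)$ is $(0,m)$ for ALLD, $(1,q)$ for ALLC, and $(m,2d)$ for L2°. L2 deviates from the discriminator's action with probability at most $e$. We obtain

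$$m_D=\frac{\varepsilon}{m+2\varepsilon},\qquad q_C=\frac{q+\varepsilon}{1+q+2\varepsilon},\qquad q_C-q=\frac{\varepsilon(1-2q)-q^2}{1+q+2\varepsilon}, \tag{6}$$

$$\bigl|\,m_S(2d+\varepsilon)-q_S(m+\varepsilon)\,\bigr|\le e. \tag{7}$$

With $d\le m$ and $e\le\varepsilon$, Eq. (7) gives $m\le m_S(3m+2\varepsilon)$. If $e\le1/6$, then $m\ge e\ge2\varepsilon/3$, and so

$$m_S\ge 1/6\quad\text{at every composition.} \tag{8}$$

At $x=\theta=1$, Eqs. (7) and (8) give $q=2d_0+O(e)$. Therefore

$$h_S=1-2\sqrt{e_2}+O(e). \tag{9}$$

For L2° the left side of Eq. (7) vanishes, so $q$ is the root in $(0,1)$ of $(1-q)(2d_0+\varepsilon)=q(1-q+\varepsilon)$. At $(e_1,e_2)=(0.03,0.01)$ this gives $h_S\approx0.78$, close to the level reported for L2 in Ref. [6]. Equation (9) shows that the level rises to one as errors vanish, although slowly.

## IV. Fixation analysis

### A. Barriers to fixation

For $t=C,D$, define

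$$V_{\rm in}=\max_{0\le k<N}\frac1N\sum_{j=1}^{k}\bigl[-\Delta_D(j/N)\bigr],\qquad V_t=\max_{0\le k<N}\frac1N\sum_{j=k+1}^{N-1}\Delta_t(j/N).$$

These are the barriers for $S$ to replace ALLD and for $t$ to replace $S$. Put $V_{\rm out}=\min(V_C,V_D)$.

The standard formula for fixation [10] reads $1/\rho_{DS}=\sum_{k=0}^{N-1}\exp[-w\sum_{j=1}^k\Delta_D(j/N)]$, and similarly for the other pairs. Hence each fixation probability lies between $N^{-1}\exp(-wNV)$ and $\exp(-wNV)$, where $V$ is its barrier. ALLD earns at least $c'=(1-2e_1)c$ more than ALLC, so $\rho_{CD}\ge1-\exp(-wc')$ and $\rho_{DC}\le\exp[-w(N-1)c']$. The following comparison is of a familiar kind [12].

**Lemma 1.** *As $N\to\infty$:*

*(i) If $\liminf(V_{\rm out}-V_{\rm in})>0$, then $\pi_S\to1$.*

*(ii) If $\liminf[\min(V_{\rm in},c')-V_{\rm out}]>0$, then $\pi_D\to1$.*

*(iii) If $\liminf V_{\rm in}>0$, then $\pi_C\to0$.*

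*Proof.* Balance of flows at $S$ and at ALLC gives $\pi_D\rho_{DS}\le\rho_{SC}+\rho_{SD}$ and $\pi_C\rho_{CD}\le\rho_{SC}+\rho_{DC}$. This proves (i).

Let $J=\rho_{DS}+\rho_{DC}$. Balance at ALLD gives $\pi_S\rho_{SD}+\pi_C\rho_{CD}\le J$, which proves (iii). Balance at ALLC gives $\pi_S\rho_{SC}\le2\pi_C$. Thus $\pi_S\max(\rho_{SC},\rho_{SD})\le2J/\rho_{CD}$, which proves (ii). ∎

Equation (4b) implies $\Delta_D\le(1-2e_1)(bx-cm)$. Suppose that $m\ge m_0$ in mixtures with ALLD whenever $x\le1/2$, where $m_0\le1/2$. Integrating up to $x=cm_0/b$ gives

$$\liminf_{N\to\infty}V_{\rm in}\ge(1-2e_1)\frac{c^2m_0^2}{2b}. \tag{10}$$

One can always take $m_0=e_2$, so $\pi_C\to0$ for every $S$.

### B. Selection of Consistent Standing against ALLC and ALLD

**Theorem 1.** *For every $b>c>0$ there are $\delta,K>0$ with the following property. Let $S$ be L2 or L2°, and let $e_1$, $e_2$ and $1-\theta$ be less than $\delta$. For every $w>0$ and every choice of equilibria,*

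$$\limsup_{N\to\infty}V_{\rm in}\le Ke,\qquad \liminf_{N\to\infty}V_{\rm out}\ge\frac{\sqrt{e_2}+e\ln(1/e)}{K},\qquad \lim_{N\to\infty}\pi_S=1 .$$

*Moreover, $h_S\ge1-K(\sqrt e+1-\theta)$.*

No relation between the two error rates is required.

*Proof.* Take $\delta$ so small that $\varepsilon\le1/36$ and $(1-2e_1)\lambda\ge1/2$.

**Competition with ALLD.** Equations (6) and (8) give $m_D\min(1/6,m_D)\le m_Dm\le\varepsilon$, so $m_D\le\sqrt\varepsilon$. Also $m\ge x/6$. By Eq. (4b),

$$\Delta_D(x)\ge\frac{b-c}{12}\,x-2b\sqrt\varepsilon .$$

Integration yields

$$\limsup V_{\rm in}\le\frac{24b^2\varepsilon}{b-c},\qquad \liminf V_D\ge\frac{b-c}{24}-2b\sqrt\varepsilon. \tag{11}$$

**Competition with ALLC.** Here $m_C\ge1/2$, so $m\ge1/6$, and Eq. (7) gives $q_S\le12(d+\varepsilon)$. Either $q\le q_S$, or $q\le q_C$, in which case Eq. (6) gives $q^2\le\varepsilon$. Hence $q\le\max\{\sqrt\varepsilon,12(d+\varepsilon)\}$. Equation (5) gives $d^2=O(e+(1-\theta)q)$. Together these imply

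$$q=O(\sqrt e+1-\theta)$$

uniformly in $x$, which proves the bound on $h_S$.

Reduce $\delta$ so that $q\le\min\{1/8,c/(2b)\}$. Then $q_C-q\ge-q^2$, and Eq. (4a) gives

$$\Delta_C(x)\ge cq/4>0\quad\text{for all }x. \tag{12}$$

It remains to bound $q$ from below. First, $q\ge d\ge d_0$. Second, let $\sqrt\varepsilon\le x\le1/2$. If $q^2\le\varepsilon/4$, Eq. (6) gives

$$xq\ge x(q-q_S)=(1-x)(q_C-q)\ge\varepsilon/8 .$$

If $q^2>\varepsilon/4$, then $xq\ge\varepsilon/8$ holds directly. Integrating Eq. (12), we obtain

$$\liminf V_C\ge\frac c4\max\Bigl\{d_0,\ \frac\varepsilon8\ln\frac1{2\sqrt\varepsilon}\Bigr\}.$$

With Eq. (11), this proves the barrier bounds. For small $\delta$, Lemma 1(i) applies. ∎

The proof also shows that L2 is evolutionarily stable against ALLC and ALLD at any fixed $b/c>1$ once errors are small.

The mean-field description treats an observer's opinions of the donor and the recipient as independent. The next theorem, proved in Appendix A, removes this assumption.

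**Theorem 2.** *Let $\theta=1$ and let $S$ be L2 or L2°. Compute the payoffs and $h_S$ from the exact stationary distribution of opinions in the population of size $N$. For every $b>c>0$ there are $\delta,K>0$ such that $e_1,e_2<\delta$ implies $\pi_S\to1$ and $\liminf_N\Gamma_N\ge1-K\sqrt e$, for every $w>0$.*

### C. The other norms

We return to the mean-field description and set $\theta=1$.

**Theorem 3.** *Let $e_1=0$ and fix $b>c>0$. The following hold for every $w>0$ and every choice of equilibria. If $S$ is L1, L1°, L3, L4, L5, L6 or L7, then $\pi_D\to1$ as $N\to\infty$ for all sufficiently small $e_2$. If $S$ is L8, then $\lim_{e_2\to0}\limsup_N\Gamma_N=0$.*

The proof is in Appendix B. The reason for failure differs among the three types.

**(Type-1) L1, L3, L4 and L7:** These norms correct errors quickly. Few individuals look bad, so ALLC wastes little help, and $V_{\rm out}=O(e_2)$. L3 and L4 approve of defection between bad individuals, so they often help ALLD, and their $V_{\rm in}$ stays bounded away from zero. For L1 and L7, the comparison requires the coefficients of $e_2$ in both barriers. It favors ALLD at every $b/c$.

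**(Type-2) L2 and L5:** For L2, the supply of bad reputations is of order $\sqrt{e_2}$. This is small enough for almost full cooperation, but large enough to make $V_{\rm out}$ much greater than $V_{\rm in}$. L5 approves of defection between bad individuals and fails for the same reason as L3 and L4.

**(Type-3) L6 and L8:** L6 is dominated by ALLD. L8 loses cooperation even in a homogeneous population.

Finally, call $S$ *successful* at $(b,c)$ if, for every choice of equilibria,

$$\lim_{(e_1,e_2)\to(0,0)}\ \liminf_{N\to\infty}\Gamma_N=1 .$$

**Theorem 4.** *Let $1<b/c<4/3$ and $w>0$. Among the 256 discriminators, L2° is the only successful one. Consequently, it is the only one that is successful at every $b/c>1$.*

The proof is in Appendix C.

## V. Conclusion and discussion

Fujimoto and Ohtsuki [6] found a trade-off between cooperation and resistance to ALLC, governed by $\mathit{Norm}(\mathrm{C,B,G})$. For L2, Eq. (9) shows that the price of resistance is a slower approach to full cooperation as errors vanish. The same square root raises the barrier against ALLC. Long-run selection also depends on $\mathit{Norm}(\mathrm{D,B,B})$, a pivot that plays no part in the three types. It determines how much help a norm wastes in a population of defectors. These two effects offer an explanation for the advantage of L2 in the simulations of Hilbe et al. [4].

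The results have limits. First, the competitors are ALLC and ALLD, as in Refs. [4,6]. We do not claim that L2 resists other conditional strategies, and simulations with all third-order strategies find little cooperation in well-mixed populations [13]. Second, mutations vanish before the population grows, so long-lived mixtures carry no weight. Third, the proofs do not give realistic values of $\delta$. Fourth, Theorem 3 does not exclude the selection of L1 or L7 when action errors are present, and Theorem 4 does not exclude further successful norms at larger $b/c$.

In conclusion, rare private errors need not prevent almost full cooperation from evolving against unconditional strategies, even with binary reputations and no gossip. Of the leading eight, Consistent Standing alone guarantees this at every benefit-to-cost ratio.

## Appendix A: Results for finite populations

We prove Theorem 2. Since $e_2>0$, the chain of opinions is irreducible. Probabilities refer to its stationary distribution.

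Fix small error rates, and consider any sequence of populations with $N\to\infty$ in which the fraction of $S$ tends to $x\in[0,1]$. By compactness, bounds that are continuous in $x$ and hold along all such sequences hold uniformly in the composition, up to $o(1)$.

### 1. A drift lemma

Let $F=(F_\alpha)$ be a family of at most $N^2$ functions of the state, each bounded by 1 in absolute value and changing by at most $1/N$ per round. Let $\mathcal LF_\alpha$ be $N$ times the conditional expected change in one round.

Write $F\preceq t$ if, for every $\eta>0$, the probability that $\max_\alpha F_\alpha>t+\eta$ is exponentially small in $N$. Write $F\succeq t$ if $-F\preceq-t$. The following is a standard exponential-moment argument [14].

**Lemma 2.** *Let $|t|\le1$. Suppose that for every $\eta>0$ there is $\gamma>0$ such that, outside an event of exponentially small probability, $\mathcal LF_\alpha\le-\gamma$ whenever $F_\alpha\ge t+\eta$. Then $F\preceq t$.*

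*Proof.* Let $Z=\exp(\kappa NF_\alpha)$, where $0<\kappa\le\min(1,\gamma/2)$ is so small that the exceptional event has probability at most $\exp(-2\kappa N)$. The conditional expected change of $Z$ is at most $Z(\kappa\mathcal LF_\alpha+\kappa^2)$. This is at most $-\kappa\gamma Z/2$ where the drift condition applies, and at most $2Z$ elsewhere.

The latter states contribute at most $2\exp[\kappa N(t+\eta)]$ to $\mathrm EZ$. By stationarity, $\mathrm EZ$ is therefore at most a constant times $\exp[\kappa N(t+\eta)]$. Apply Markov's inequality at $t+2\eta$ and a union bound. ∎

### 2. Reputations of the norm users

For $S$ users $k$ and $l$, define the following fractions of the whole population:

- $m_k=1-q_k$: individuals whom $k$ regards as good;
- $a_k$: $S$ users whom $k$ regards as good;
- $H_{kl}$: individuals about whom $k$ and $l$ disagree;
- $W$: L2 users with a bad self-reputation. For L2°, set $W=0$.

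All drift formulas below hold up to a uniform $o(1)$. The intended assessments of $k$ and $l$ differ when exactly one of them has $(X,Y)=(\mathrm B,\mathrm G)$. This has probability

$$q_km_k+q_lm_l-\tfrac12(q_k+q_l-H_{kl})(m_k+m_l-H_{kl})=H_{kl}-\tfrac12H_{kl}^2-\tfrac12(m_k-m_l)^2 .$$

Hence $\mathcal LH_{kl}\le2\sigma^2-\tfrac12(1-4\sigma^2)H_{kl}^2$. Also $\mathcal Lm_k\ge e-m_k$ and, for L2, $\mathcal LW=xe-W$. Lemma 2 gives

$$H_{kl}\preceq3\sqrt e,\qquad m_k\succeq e,\qquad W\preceq xe .$$

Before errors, $k$ approves of a discriminating donor $i$ with probability $m_i$ if it regarded $i$ as bad, and $1-H_{ik}$ otherwise. Therefore

$$\mathcal La_k\ge e(x-2a_k)+(1-2e)\Bigl[(x-a_k)\min_im_i-a_k\max_iH_{ik}-W\Bigr].$$

Let $\mu\ge e$ be the largest number with $m_k\succeq\mu$. Outside an exponentially unlikely event, and up to an arbitrarily small error, the right side is at least $(1-2e)[(x-a_k)\mu-4\sqrt e\,a_k]$. Thus $a_k\succeq x\mu/(\mu+4\sqrt e)$.

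Since $m_k\ge a_k$, the maximality of $\mu$ gives $\mu\ge x\mu/(\mu+4\sqrt e)$, that is, $\mu+4\sqrt e\ge x$. Consequently,

$$a_k\succeq x-4\sqrt e \tag{A1}$$

against either opponent. At $x=1$ this gives $h_S\ge1-O(\sqrt e)-o(1)$.

### 3. A calculation of payoffs

Bars denote expectations averaged over $k$. Action errors and bad self-reputations alter each probability of helping by $O(e)$.

**Competition with ALLD.** Let $z_k=m_k-a_k$. Then $\mathcal Lz_k\le e-(1-2e)m_kz_k\le e-(1-2e)z_k^2$, so $z_k\preceq\sqrt\varepsilon$.

Let $I$ indicate that $k$ regards a given ALLD individual as good. Stationarity gives $\mathrm EI=e+(1-2e)\mathrm E[q_kI]+o(1)$, and hence $\mathrm E[m_kI]\le\varepsilon+o(1)$. By Eq. (A1), $x\bar I\le\varepsilon+4\sqrt e+o(1)$. Thus

$$\Delta_D=b(\bar a-x\bar I)-c\bar m+O(e)+o(1)\ge(b-c)x-O(\sqrt e)-o(1).$$

It follows that $\limsup V_{\rm in}=O(e)$ and $\liminf V_D\ge(b-c)/2-O(\sqrt e)$.

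**Competition with ALLC.** Now let $z_k=q_k-(x-a_k)$, the fraction of individuals who are ALLC and whom $k$ regards as bad. Its drift is

$$\mathcal Lz_k=e(1-x)+(1-2e)(1-x-z_k)q_k-z_k .$$

This is at most $e+(x-a_k)-z_k^2$. By Eq. (A1), $q_k\preceq q^*$ for some $q^*=O(e^{1/4})$.

The drift is also at least $e(1-x)-z_k(x+z_k+2e)$. If $\sqrt e\le x\le1/2$ and $z_k\le e/(8x)$, this exceeds $e/8$. Hence $\bar q\ge e/(8x)-o(1)$ for these $x$.

Let $I'$ indicate that $k$ regards a given ALLC individual as bad. From $\mathrm EI'=e+(1-2e)\mathrm E[q_k(1-I')]+o(1)$ we get $\bar I'\ge(1-q^*)\bar q-e-o(1)$. For small $e$, therefore,

$$\Delta_C=b(\bar I'-\bar q)+c\bar q+O(e)+o(1)\ge\tfrac c2\bar q-O(e)-o(1).$$

Integration gives $\liminf V_C\ge\frac{ce}{16}\ln\frac1{2\sqrt e}-O(e)$. Lemma 1(i) completes the proof. ∎

## Appendix B: Results for the other leading norms

We prove Theorem 3. Here $e_1=0$, $\theta=1$ and $e=e_2$. The symbol $o(1)$ now refers to $e\to0$ and is uniform over equilibria.

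### 1. Type-1 norms against ALLC

For L1, L1°, L3, L4 and L7 we have

$$\ell_C=0,\qquad g_C\ge m,\qquad \ell_S=\lambda d,\qquad g_S\ge m-d .$$

By Eq. (3), both $m_S$ and $m_C$ are at least $(m^2+\varepsilon)/(m+2\varepsilon)$. So is their average $m$, which gives $m\ge1/2$. Also $e\le q_C\le\varepsilon/m$.

Every goodness lies in $[e,1-e]$, so $d\ge e(1-e)$. Equation (3) with $g_S\le1$ then gives $q_S\ge2e-O(e^2)$. Thus $q\ge(1+x)e-O(e^2)$.

If $q\le\sqrt e$, then $q_C\le e+O(e^{3/2})$, and Eq. (4a) gives

$$\Delta_C(x)\le e[c-(b-c)x]+O(e^{3/2}).$$

If $q>\sqrt e$, then $\Delta_C\le\lambda[2b\varepsilon-(b-c)\sqrt e]$, so the same bound holds for small $e$.

The integral $\int_y^1[c-(b-c)x]\,dx$ is convex in $y$, so it is largest at $y=0$ or $y=1$. With $r=b/c$,

$$\limsup_NV_C\le ce\Bigl[\max\Bigl(\frac{3-r}2,0\Bigr)+o(1)\Bigr]. \tag{B1}$$

### 2. L1, L1° and L7 against ALLD

Put $x=\xi\sqrt e$ with $\xi$ bounded, and $m=\mu\sqrt e$. These norms assess defection as L2 does, so $m_D=\varepsilon/(m+2\varepsilon)$. Since $(1-x)m_D\le m\le x+m_D$, the number $\mu$ stays in a compact subset of $(0,\infty)$, and $m_D=\sqrt e\,[1/\mu+o(1)]$.

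Computing $\mathrm E[U(1-U)]$ for an ALLD donor gives

$$d_D=\sigma^2+(1-4\sigma^2)[\,d\,m_D+(q-d)d_D\,].$$

Because $\sigma^2=m\,m_D[1+o(1)]$, this reads

$$d_D[m+d+O(e)]=m_D(m+d)[1+o(1)].$$

Hence $d\ge(1-x)d_D=\sqrt e\,[1/\mu+o(1)]$.

A bad $S$ user can recover only by cooperating, so $g_S\le m+e$. Also $\ell_S=\lambda d$. Equation (3) gives $m_S\le\mu^2/(\mu^2+1)+o(1)$. Substituting this in $xm_S=m-(1-x)m_D$ yields

$$\mu-\mu^{-3}\le\xi+o(1).$$

Let $\nu\ge1$ solve $\nu-\nu^{-3}=\xi$. Then $\mu\le\nu+o(1)$, and Eq. (4b) gives

$$-\Delta_D\ge c\sqrt e\,[\,r/\nu-(r-1)\nu-o(1)\,].$$

We integrate up to $\nu_*=\sqrt{r/(r-1)}$ and obtain $\liminf_NV_{\rm in}\ge ce[\Phi(r)-o(1)]$, where

$$\Phi(r)=\int_1^{\nu_*}\Bigl[\frac r\nu-(r-1)\nu\Bigr](1+3\nu^{-4})\,d\nu=\frac r2\ln\frac r{r-1}-\frac12+\frac3{4r}.$$

The series of the logarithm gives $\Phi(r)>\frac1r+\frac1{6r^2}+\frac1{8r^3}>0$. Therefore

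$$2r\Bigl[\Phi(r)-\frac{3-r}2\Bigr]>\frac1{3r}+\frac1{4r^2}-(r-1)(2-r).$$

The right side is positive for all $r>1$. For $r\le1.8$, the first two terms sum to more than $1/4$, and the product is at most $1/4$. For $1.8\le r\le2$, they sum to more than $1/6$, and the product is at most $0.16$. For $r\ge2$, the product is nonpositive.

Equation (B1) and Lemma 1(ii) give $\pi_D\to1$.

### 3. L3, L4 and L5

These norms have $m_D=e+(1-2e)q\ge2q/3$ for $e\le1/6$. When $x\le1/2$, it follows that $m\ge q/3$, that is, $m\ge1/4$. By Eq. (10), $\liminf V_{\rm in}\ge c^2/(32b)$. With Eq. (B1), this settles L3 and L4.

L5 assesses cooperation as L2 does, so $\Delta_C\le bq_C\le b(q+\varepsilon)$. It suffices to show that $q\to0$ uniformly in mixtures with ALLC.

Suppose otherwise. By weak compactness and continuity of the update, there is an equilibrium with $e=0$, some $x\in[0,1]$, and $q>0$. There $q_C=q/(1+q)<q$, so $q\le q_S$. Since $(g_S,\ell_S)=(1-d,2d)$, we have $q_S=2d/(1+d)$. Hence $d\ge q/(2-q)>0$.

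For ALLC, invariance gives $d_C=d\,m_C+(q-d)d_C$. Thus

$$d_C=\frac{d}{1-q^2+d(1+q)}<d,$$

because $d(1+q)\ge q(1+q)/(2-q)>q^2$.

An L5 donor obtains goodness $1-U$ with probability $p'$, and $1-p'$ otherwise. With $T=\mathrm E[p(1-p)^2]$, this gives

$$d_S=d\,m_S+T(q_S+d_S),$$

or equivalently,

$$(1-T)(d_S-d)=T(q_S+d)-d\,q_S .$$

The Cauchy–Schwarz inequality gives $\mathrm E(1-p)^3\ge(q-d)^2/q$, so $T\le d(q-d)/q$. Moreover,

$$(q-d)(q_S+d)=qq_S-d(q_S-q)-d^2<qq_S .$$

Hence $d_S<d$. This contradicts $d=xd_S+(1-x)d_C$.

### 4. L6 and L8

For L6, $|f^A-1/2|=(1-2e)|p'-1/2|$, so every goodness equals $1/2$, as is known [3,5]. Then $\Delta_D=-c/2$, $V_{\rm out}=0$, and Lemma 1(ii) applies.

For a homogeneous L8 population, $v^{\mathrm C}=p'$ and $v^{\mathrm D}=(1-p')p''$. The maximum $p^*$ of the support thus satisfies $p^*\le e+(1-2e)p^*$, so $p^*\le1/2$. Take a weak limit as $e\to0$, and suppose that it has $m>0$. For every $s>0$, invariance gives

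$$\mathrm Ep^s=\mathrm Ep^{s+1}+\mathrm E(1-p)^{s+1}\,\mathrm Ep^s .$$

Since $p\le1/2$, we get $\mathrm E(1-p)^{s+1}\ge1/2$. Letting $s\to\infty$ gives $\Pr(p=0)\ge1/2$. Letting $s\to0$ instead gives $\Pr(p>0)=m+q\Pr(p>0)$, so $\Pr(p>0)=1$, a contradiction.

Thus $h_S=m\to0$. Since $\pi_C\to0$, the claim for L8 follows. ∎

## Appendix C: Results for all third-order norms

We prove Theorem 4. L2° is successful by Theorem 1. To exclude the other discriminators, we may choose how the errors vanish. We take $e_1=0$ except in Case 4.

**Case 1. Norms that let defectors look good.** Equation (3) gives $m_D\ge g_D/2$.

If $\mathit{Norm}(\mathrm{D,G,B})=\mathrm G$, then $g_D\ge m$. If $\mathit{Norm}(\mathrm D,*,\mathrm G)=\mathrm G$, then $\ell_D=0$ and $m_D\ge1/2$. In both situations $m_D\ge m/2$, so $\Delta_D\le-(c-b/2)e$.

If $\mathit{Norm}(\mathrm{D,B,B})=\mathrm G$, then $g_D\ge q\ge(1-x)(1-m_D)$, so $m_D\ge(1-x)/3$. Hence

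$$\Delta_D=(b-c)x(m_S-m_D)-cm_D\le(b-c)x-c(1-x)/3 .$$

The integral of this bound over $[0,1]$ is negative because $b/c<4/3$.

By definition, $V_{\rm in}-V_D=-\frac1N\sum_{j=1}^{N-1}\Delta_D(j/N)$. In all three situations this has a positive lower limit, and $V_D\le b-c<c$. Lemma 1(ii) gives $\pi_D\to1$.

Three ways of assessing defection remain. It is good (a) never, (b) only for $(X,Y)=(\mathrm B,\mathrm G)$, or (c) only for $(X,Y)=(\mathrm G,\mathrm G)$.

**Case 2. Norms that do not reach full cooperation among themselves.** Since $\pi_C\to0$, success requires $m\to1$ at $x=1$. Write $g=g_S$ and $\ell=\ell_S$. By Eq. (3), $m>1/2$ requires

$$m\ell<qg. \tag{C1}$$

In (a)–(c) a bad donor recovers only by cooperating, so $g\le m$. We use the probabilities in Eq. (2).

- If $\mathit{Norm}(\mathrm{C,G,G})=\mathrm B$, then $\ell\ge m-d\ge m^2$. Equation (C1) gives $m^2<q$, so $m<2/3$.
- If $\mathit{Norm}(\mathrm{C,G,B})=\mathrm B$, then $g\le d\le mq$. We have $\ell\ge d$ in (a) and (b), and $\ell\ge q-d\ge q^2$ in (c). Each contradicts Eq. (C1) when $m>1/2$.
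- In (a), and in (c) with $\mathit{Norm}(\mathrm{C,B,G})=\mathrm B$, we have $\ell\ge q$. This also contradicts Eq. (C1).

Six norms remain. Four are of kind (b), namely L1°, L2°, L7 and L8, and Theorem 3 excludes all but L2°. The other two are of kind (c). They approve of cooperation unless $(X,Y)=(\mathrm B,\mathrm B)$, and they differ in that pivot.

**Case 3. Kind (c) with $\mathit{Norm}(\mathrm{C,B,B})=\mathrm B$.** The intended assessment is the majority of $X$, $Y$, and the donor's opinion of the recipient. At $x=1$, the update is therefore symmetric under exchanging G and B. Thus there is always an equilibrium with $m\le1/2$, and the norm is not successful.

**Case 4. Kind (c) with $\mathit{Norm}(\mathrm{C,B,B})=\mathrm G$.** Fix any small $e_1>0$ and let $e_2\to0$. A bad intended assessment requires a defection and at least one bad opinion among $X$ and $Y$. For an $S$ donor this has probability

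$$(1-e_1)q+e_1mq_S-(1-2e_1)d\,m_S ,$$

and for an ALLC donor it has probability $e_1(q+mq_C)$. Hence, for $t=S,C$,

$$q_t\le e_2+(1-e_1)q+e_1mq_t .$$

Averaging gives $q^2\le e_2/e_1$. The inequality for $t=C$ gives $q_C\le2(e_2+q)$. Therefore the bound $\Delta_C\le bq_C$ tends to zero uniformly in $x$, and so does $V_{\rm out}$.

In mixtures with ALLD, every donor cooperates with probability at least $e_1$, and this norm approves of all cooperation. So $m\ge e_1/2$, and Eq. (10) bounds $\liminf V_{\rm in}$ away from zero independently of $e_2$. Lemma 1(ii) gives $\pi_D\to1$ for small $e_2$. Since $e_1$ can be arbitrarily small, this norm is not successful. ∎
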